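\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{note}{Note}
\newcommand{\prf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}

\title{Limits of adaptive order restricted estimation of a parameter function in an additive hazard model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how much the coordinatewise monotone estimator of Anevski and Merai can be improved, when one parameter function in Aalen's additive hazard model is estimated at a point. We assume bounded, time-constant covariates, independent censoring, hazards bounded away from zero and infinity, and monotone Lipschitz parameter functions. The inefficiency of an estimator is the largest ratio, over all Lipschitz constants, of its asymptotic maximal mean squared error to the minimax one. For every nonsingular design the coordinatewise estimator has inefficiency of order $\kappa^{2/3}$, where $\kappa$ is the variance inflation factor of the covariate of interest. Our main result concerns the least favourable design with a given $\kappa\ge3$. There the smallest inefficiency that any estimator can have is of order $1$ for one covariate, of order $(\log\kappa)^{2/3}$ for two or three covariates, and of order $\kappa^{2/3}$ for any fixed number of covariates from four on.
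\end{abstract}

\section{Introduction}

In this paper we study the attainable accuracy of order restricted estimation in Aalen's additive hazard model
\[
h(t)=\beta_0(t)+\beta_1(t)z_1+\ldots+\beta_p(t)z_p ,
\]
with right-censored data. The functions $\beta_0,\ldots,\beta_p$ are monotone, and the quantity of interest is the value $\theta=\beta_k(t_0)$ of one of them.

Anevski and Merai \cite{AM} estimate $\theta$ by the slope $\tilde\theta$ of the least concave majorant of the $k$'th coordinate of Aalen's cumulative estimator; see also \cite{AM2}. Their estimator converges at rate $n^{1/3}$ and needs no bandwidth. They also give a minimax lower bound with this rate. That bound is obtained by setting all other parameter functions to zero, and the estimator makes no use of their monotonicity. It is therefore open how much is lost by treating the coordinates one at a time, and whether the loss can be recovered by an estimator that still needs no prior knowledge of the slopes.

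We answer both questions, up to constants that do not depend on the design. We assume that the covariates are bounded and constant in time, with a nonsingular limiting Gram matrix $\Gamma$, that the censoring is independent, and that the hazards lie between two positive constants. Let $\F(a)$ be the class in which each $\beta_j$ is nonincreasing with Lipschitz constant $a_j$. The {\em inefficiency} $\Lambda(\hat\theta)$ of an estimator is the supremum over $a$ of the ratio between its asymptotic maximal mean squared error on $\F(a)$ and the minimax one. It is governed by the (uncentred) {\em variance inflation factor}
\[
\kappa=\Gamma_{kk}(\Gamma^{-1})_{kk}\ge1 .
\]
For instance, for the treatment indicator in a two-sample study, $1/\kappa$ is the proportion of controls.

We show that $\Lambda(\tilde\theta)\asymp\kappa^{2/3}$ for every design. Our main result is that, for $\kappa\ge3$,
\begin{equation}\label{eq:main}
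\sup_{\text{designs with factor }\kappa}\ \inf_{\hat\theta}\Lambda(\hat\theta)\ \asymp\
\begin{cases}
1, & p=1,\\
(\log\kappa)^{2/3}, & p=2,3,\\
\kappa^{2/3}, & p\ge4,
\end{cases}
\end{equation}
with constants that may depend on $p$. Thus with one covariate the whole loss can be recovered, and with two or three covariates all but a logarithm. With four or more covariates there are designs in which no estimator has an inefficiency of smaller order than that of \cite{AM}.

Several earlier results are related to ours. A single monotone function can be estimated at a point without any cost of adaptation, as shown by Kang and Low \cite{KL} and, for the least squares estimator, by Cator \cite{Cator}. By \eqref{eq:main} this property extends, uniformly in the design, to two monotone parameter functions but not to three. Without monotonicity a logarithmic cost is classical \cite{Lepski,BL}. Fan and Zhang \cite{FZ} showed that the coefficients in a varying coefficient model may need different bandwidths. Minimax risks for linear functionals over convex classes are described by a modulus of continuity \cite{DL}, and our Theorem \ref{thm:minimax} is in essence a computation of such a modulus.

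The closest work is that of Cai and Low \cite{CL05}. In the white noise model they show that adaptation between convex classes is governed by a between-class modulus, and that its cost may be bounded, logarithmic or polynomial in $n$. Our lower bounds follow their two-class principle. In our problem all classes have the same rate in $n$, and the question is which case occurs as a function of the design. To our knowledge the answer \eqref{eq:main} is new, as are the sign argument behind its upper bounds and the designs behind its lower bounds.

The rest of the paper is arranged as follows. In Section \ref{sec:model} we state the assumptions and bound the stochastic part of Aalen's estimator. In Section \ref{sec:minimax} we find the order of the minimax risk, in Theorem \ref{thm:minimax}, and of the risk of the coordinatewise estimator, in Theorem \ref{thm:coord}.

Then, in Section \ref{sec:adaptive}, we construct the adaptive estimators. Lemma \ref{lem:sign} shows that one can prescribe the sign of the bias caused by $\beta_k$ and by any {\em one} other function. Lemma \ref{lem:pair} shows that this is enough when there are at most three other functions. The upper bounds in \eqref{eq:main} for $p\le3$ follow in Theorem \ref{thm:upper}.

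In Section \ref{sec:lower} we prove the matching lower bounds, in Theorem \ref{thm:lower}. Section \ref{sec:discussion} contains a discussion.

\section{The model setting and the risk}\label{sec:model}

Fix $p\ge1$, an index $k\in\{0,\ldots,p\}$, times $0<t_0<\tau$, and constants $0<h_-<h_+$ and $c_0>0$. Individual $i$ has a nonrandom covariate vector $z_i\in\R^{p+1}$, a time to event $T_i$ with hazard $z_i^T\beta(t)$ on $[0,\tau]$, and a censoring time $C_i$. For $i\le n$ and $t\le\tau$ we observe
\[
N_i(t)=1\{T_i\le t,\ T_i\le C_i\},\qquad Y_i(t)=1\{\min(T_i,C_i)\ge t\}.
\]

\begin{ass}\label{ass:1}
The sequence $z_1,z_2,\ldots$ is bounded, its zeroth coordinate is a nonzero constant $\zeta$, and $\Gamma_n=n^{-1}\sum_{i\le n}z_iz_i^T$ converges to a positive definite matrix $\Gamma$.
\end{ass}

\begin{ass}\label{ass:2}
All the $T_i$ and $C_i$ are independent. The law of $C_i$ does not depend on $\beta$, and $P(C_i\ge\tau)\ge c_0$.
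\end{ass}

Both assumptions are in force throughout. A {\em design} is a choice of covariates and censoring laws that satisfies them. The covariates are given, and estimators may use $\Gamma$. The usual normalisation $\zeta=1$ is obtained by rescaling $\beta_0$. An increasing parameter function is covered by changing the sign of the function and of its covariate, so we treat nonincreasing functions only.

For $a\in(0,\infty)^{p+1}$ let $\F(a)$ be the set of $\beta:[0,\tau]\to\R^{p+1}$ such that
\[
h_-\le z_i^T\beta(t)\le h_+,\qquad 0\le\beta_j(s)-\beta_j(t)\le a_j(t-s),
\]
for all $i$, $j$ and $s\le t$. For a sequence of estimators $\hat\theta=(\hat\theta_n)$ of $\theta=\beta_k(t_0)$ define
\begin{gather*}
R(\hat\theta,a)=\limsup_{n\to\infty}\ n^{2/3}\sup_{\beta\in\F(a)}E_\beta(\hat\theta_n-\theta)^2,\\
R^*(a)=\inf_{\hat\theta}R(\hat\theta,a),\qquad
\Lambda(\hat\theta)=\sup_a\frac{R(\hat\theta,a)}{R^*(a)} .
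\end{gather*}

The constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the generic constant $c>0$, depend only on $p,\tau,h_-,h_+,c_0$. In particular {\em they depend neither on the design nor on $a$}. Statements involving $n$ are made for $n$ larger than a threshold, which may depend on $t_0$, the design and $a$, but not on $\beta$. We write $e_0,\ldots,e_p$ for the unit vectors, and put
\[
\Sigma=\Gamma^{-1},\qquad \|w\|^2=w^T\Sigma w,\qquad |w|_a=\sum_ja_j|w_j|,\qquad
\beta^\circ=\frac{h_-+h_+}{2\zeta}\,e_0 .
\]
Any function that is uniformly close enough to $\beta^\circ$ satisfies the bounds on the hazards.

Let $G(u)=\sum_{i\le n}Y_i(u)z_iz_i^T$. Aalen's estimator of $B(t)=\int_0^t\beta(u)\,du$ is
\[
\hat B(t)=\sum_{i\le n}\int_0^t1\{G(u)\text{ is invertible}\}\,G(u)^{-1}z_i\,dN_i(u),
\]
cf.\ \cite{ABGK}. The processes $M_i(t)=N_i(t)-\int_0^tY_iz_i^T\beta\,du$ are orthogonal martingales. With $c_*=c_0e^{-h_+\tau}/2$, and $\succeq$ the order of symmetric matrices, define
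\begin{gather*}
W(t)=\sum_{i\le n}\int_0^t1\{G(u)\succeq c_*n\Gamma\}\,G(u)^{-1}z_i\,dM_i(u),\\
\xi(w,b)=\frac{w^T(W(t_0+b)-W(t_0))}{b}.
\end{gather*}
Here the bandwidth $b\ne0$ may have either sign, and $t_0+b\in[0,\tau]$.

\begin{lem}\label{lem:noise}
The following hold uniformly in $\beta\in\bigcup_a\F(a)$.
\begin{itemize}
\item[(a)] $\hat B=B+W$ on $[0,\tau]$, outside an event whose probability is exponentially small in $n$.
\item[(b)] For every interval $I\subset[0,\tau]$,
\[
E\sup_{u,v\in I}(W_k(v)-W_k(u))^2\lesssim\Sigma_{kk}|I|/n .
\]
\item[(c)] If $|b|\ge n^{-2/3}$ and $s=\|w\|(n|b|)^{-1/2}$, then $\xi(w,b)$ has mean zero and variance $\asymp s^2$, and
\[
P(|\xi(w,b)|>ys)\le2\exp\{-c\min(y^2,yn^{1/7})\},\qquad y\ge0 .
\]
\end{itemize}
\end{lem}

\prf
We have $EG(\tau)\succeq2c_*n\Gamma_n\succeq\frac32c_*n\Gamma$. By Hoeffding's inequality, applied to each entry, the event $E_n=\{G(\tau)\succeq c_*n\Gamma\}$ fails with exponentially small probability. Since $G(u)\succeq G(\tau)$, this proves (a).

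The predictable variation of $w^TW$ has density
\[
1\{G(u)\succeq c_*n\Gamma\}\sum_{i\le n}(w^TG(u)^{-1}z_i)^2\,Y_i(u)\,z_i^T\beta(u),
\]
and the sum lies between $h_-w^TG(u)^{-1}w$ and $h_+w^TG(u)^{-1}w$. So the density is at most $h_+\|w\|^2/(c_*n)$. On $E_n$ it is at least $h_-\|w\|^2/(2n)$, because $G(u)\preceq n\Gamma_n\preceq2n\Gamma$. This gives the variance in (c) and, by Doob's inequality, (b).

The jumps of $w^TW/b$ are at most $\|w\|\sup_i\|z_i\|/(c_*n|b|)\le sn^{-1/7}$ in size. Bernstein's inequality \cite[Lemma 2.1]{vdG} states that a martingale $m$ starting at zero, with jumps bounded by $K$ and $\langle m\rangle\le v$, satisfies $P(|m(t)|\ge x)\le2\exp\{-x^2/(2v+2Kx)\}$. The tail bound follows.
\eop

We truncate all the estimators that we analyse to $[-n,n]$. Since $\beta(t_0)^T\Gamma\beta(t_0)\le h_+^2$, we have $|\theta|\le h_+\Sigma_{kk}^{1/2}$, so truncation does not increase the error. After truncation an event of probability $o(n^{-3})$ has no effect on $R$. Our estimators are functionals of $\hat B$, and by Lemma \ref{lem:noise}(a) {\em we may and do analyse them with $B+W$ in place of $\hat B$}.

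The difference quotient $D(b)=(\hat B(t_0+b)-\hat B(t_0))/b$ then satisfies
\begin{equation}\label{eq:quotient}
w^TD(b)=w^T\beta(t_0)+\sum_jw_j\Delta_j(b)+\xi(w,b),
\end{equation}
where $\Delta_j(b)=\int_0^1(\beta_j(t_0+ub)-\beta_j(t_0))\,du$. On $\F(a)$ the function $\Delta_j$ is nonincreasing, $\Delta_j(0)=0$ and $|\Delta_j(b)|\le a_j|b|$.

\section{The minimax risk and the coordinatewise estimator}\label{sec:minimax}

All our lower bounds over estimators come from the next lemma, which is a version of the two-point arguments in \cite{BL,CL05}.

\begin{lem}\label{lem:twopoint}
Let $a,\bar a\in(0,\infty)^{p+1}$, and let $g:\R\to\R^{p+1}$ be Lipschitz with compact support and with $-\bar a_j\le g_j'\le a_j$ almost everywhere, for every $j$. Put $I(g)=\int g^T\Gamma g$. Then every estimator satisfies
\[
R(\hat\theta,\bar a)\ge\frac{g_k(0)^2}{8}\qquad\text{or}\qquad
R(\hat\theta,a)\ge\frac{g_k(0)^2}{16}\,e^{-4I(g)/h_-}.
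\]
\end{lem}

\prf
Let $f_j(s)=-\int_{-\infty}^s(g_j')_+$ and $\bar f=f+g$. These functions are bounded, with $-a_j\le f_j'\le0$ and $-\bar a_j\le\bar f_j'\le0$. Hence, for large $n$,
\[
\beta(t)=\beta^\circ+n^{-1/3}f(n^{1/3}(t-t_0)),\qquad
\bar\beta(t)=\beta^\circ+n^{-1/3}\bar f(n^{1/3}(t-t_0))
\]
belong to $\F(a)$ and $\F(\bar a)$, respectively. Let $P,\bar P$ be the corresponding laws of the data, and $h_i,\bar h_i$ the hazards. Since $x\log(x/y)-x+y\le(x-y)^2/y$, the Kullback--Leibler divergence satisfies
\begin{align*}
\mathrm{KL}(\bar P,P)&=\sum_{i\le n}\bar E\int_0^\tau Y_i\Big(\bar h_i\log\frac{\bar h_i}{h_i}-\bar h_i+h_i\Big)dt\\
&\le\frac1{h_-}\int g^T\Gamma_ng\ \le\ \frac{2I(g)}{h_-}.
\end{align*}

Let $A_n=\{|\hat\theta_n-\bar\beta_k(t_0)|<n^{-1/3}|g_k(0)|/2\}$. If $\bar P(A_n)\le1/2$ for infinitely many $n$, the first alternative holds. Otherwise the inequality $\mathrm{KL}(\bar P,P)\ge\bar P(A_n)\log(1/P(A_n))-\log2$ gives $P(A_n)\ge\frac14e^{-4I(g)/h_-}$ for large $n$. On $A_n$ we have $|\hat\theta_n-\beta_k(t_0)|\ge n^{-1/3}|g_k(0)|/2$, so the second alternative holds.
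\eop

\begin{lem}\label{lem:bounds}
\begin{itemize}
\item[(a)] If $e_k=w_1+\ldots+w_m$, with $w_i\in\R^{p+1}$ and $m\le p+1$, then $R^*(a)\lesssim\max_i(\|w_i\|^2|w_i|_a)^{2/3}$.
\item[(b)] If $v\ne0$ and $|v_j|\le a_j$ for every $j$, then $R^*(a)\gtrsim v_k^2\,(v^T\Gamma v)^{-2/3}$.
\end{itemize}
\end{lem}

\prf
For (a), discard the $w_i$ that vanish and use the estimator $\sum_iw_i^TD(b_i)$ with $b_i^3=\|w_i\|^2/(n|w_i|_a^2)$. By \eqref{eq:quotient} and Lemma \ref{lem:noise}, the bias and the standard deviation of the $i$'th term are both $\lesssim(\|w_i\|^2|w_i|_a/n)^{1/3}$.

For (b), apply Lemma \ref{lem:twopoint} with $\bar a=a$ and $g(s)=(b-|s|)_+v$, where $b=(v^T\Gamma v)^{-1/3}$, so that $I(g)=2/3$.
\eop

\begin{theorem}\label{thm:minimax}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $A=\mathrm{diag}(a)$. Then
\[
R^*(a)\asymp\big[A\,(A^{-1}\Sigma A^{-1})^{2/3}A\big]_{kk}.
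\]
\end{theorem}

\prf
Write $A^{-1}\Sigma A^{-1}=\sum_l\lambda_lu_lu_l^T$, with the $u_l$ orthonormal in the Euclidean sense. The right hand side is $\sum_la_k^2u_{lk}^2\lambda_l^{2/3}$. The vectors $w_l=a_ku_{lk}A^{-1}u_l$ sum to $e_k$, and
\[
\|w_l\|^2=a_k^2u_{lk}^2\lambda_l,\qquad |w_l|_a\le\sqrt{p+1}\,a_k|u_{lk}| .
\]
Lemma \ref{lem:bounds}(a) gives the upper bound. The vector $v=Au_l$ has $|v_j|\le a_j$ and $v^T\Gamma v=1/\lambda_l$. Lemma \ref{lem:bounds}(b) therefore gives $R^*(a)\gtrsim a_k^2u_{lk}^2\lambda_l^{2/3}$ for each $l$.
\eop

The matrix in Theorem \ref{thm:minimax} is the geometric mean of $\Sigma$ and $A^2$ with weights $2/3$ and $1/3$. We show next that the coordinatewise estimator attains instead the same mean of the two diagonal entries $\Sigma_{kk}$ and $a_k^2$.

That estimator is the left derivative at $t_0$ of the least concave majorant of $\hat B_k$ on $[0,\tau]$. Before truncation it is almost surely equal to
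\begin{equation}\label{eq:minmax}
\tilde\theta=\inf_{0\le u<t_0}\ \sup_{t_0\le v\le\tau}\frac{\hat B_k(v)-\hat B_k(u)}{v-u}.
\end{equation}

\begin{theorem}\label{thm:coord}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold. Then the coordinatewise estimator, truncated to $[-n,n]$, satisfies
\[
R(\tilde\theta,a)\asymp(\Sigma_{kk}a_k)^{2/3}\quad\text{for every }a,\qquad\text{and}\qquad
\Lambda(\tilde\theta)\asymp\kappa^{2/3}.
\]
\end{theorem}

\prf
Put $r=(\Sigma_{kk}a_k/n)^{1/3}$ and $b=r/a_k$, so that $\Sigma_{kk}/(nb)=r^2$. Define
\[
Z(t)=\sup_{u\in[0,\tau]}\frac{|W_k(u)-W_k(t)|}{\max(|u-t|,b)} .
\]
Lemma \ref{lem:noise}(b), applied to the intervals $|u-t|\le2^lb$, gives $EZ(t)^2\lesssim\sum_{l\ge0}2^{-l}r^2\lesssim r^2$.

$(i)$ {\em The upper bound for the risk.} Taking $u=t_0-b$ in \eqref{eq:minmax} gives $\tilde\theta\le\beta_k(t_0-b)+Z(t_0-b)$. Taking $v=t_0+b$ gives $\tilde\theta\ge\beta_k(t_0+b)-Z(t_0+b)$. Since $a_kb=r$, we get $E(\tilde\theta-\theta)^2\lesssim r^2$.

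$(ii)$ {\em The lower bound for the risk.} Let $x,x'\ge1$ be constants to be chosen, and let
\[
\beta(t)=\beta^\circ+\min\{a_k(t_0-t)_+,\,xr\}\,e_k ,
\]
which lies in $\F(a)$ for large $n$. By Lemma \ref{lem:noise}(c) the variable $\xi=\xi(e_k,x'b)$ is centred, with $E\xi^2\asymp s^2$ and $E\xi^4\lesssim s^4$, where $s=r/\sqrt{x'}$. H\"older's inequality gives $E\xi_+=E|\xi|/2\gtrsim s$. By the Paley--Zygmund inequality, $P(\xi\ge c_1s)\ge c_1$ for a constant $c_1\in(0,1)$ that does not depend on $x,x'$.

Choose $x$ so that $P(Z(t_0)>xr/2)\le c_1/2$, by Chebyshev's inequality, and put $x'=9x^4/c_1^2$. With probability at least $c_1/2$ we then have, for all $u\in(0,t_0]$,
\begin{align*}
\hat B_k(t_0+x'b)-\hat B_k(t_0)-\theta x'b&=x'b\,\xi\ \ge\ 3x^2rb,\\
\hat B_k(t_0)-\hat B_k(t_0-u)-\theta u&\ge xr(u-xb)-\tfrac12xr(u+b)\\
&\ge\tfrac12xru-2x^2rb .
\end{align*}
Add these inequalities and divide by $u+x'b$. By \eqref{eq:minmax} we get $\tilde\theta-\theta\ge r\min(x/2,x^2/x')$ on this event, and the same holds after truncation. Hence $E(\tilde\theta-\theta)^2\gtrsim r^2$.

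$(iii)$ {\em The inefficiency.} Lemma \ref{lem:bounds}(b) with $v=a_ke_k$ gives $R^*(a)\gtrsim(a_k/\Gamma_{kk})^{2/3}$, so $\Lambda(\tilde\theta)\lesssim\kappa^{2/3}$. For the converse take $w_1=\Gamma e_k/\Gamma_{kk}$ and $w_2=e_k-w_1$. Then $\|w_1\|^2=1/\Gamma_{kk}$, $w_{1k}=1$ and $w_{2k}=0$. If the $a_j$ with $j\ne k$ are small enough, Lemma \ref{lem:bounds}(a) gives $R^*(a)\lesssim(a_k/\Gamma_{kk})^{2/3}$.
\eop

\begin{note}
Brownian scaling of the limit process $-|\beta_k'(t_0)|s^2/2+\sigma_kw(s)$ in \cite{AM} gives the scale $(\sigma_k^2|\beta_k'(t_0)|/2)^{1/3}$ for $n^{1/3}(\tilde\theta-\theta)$, in agreement with Theorem \ref{thm:coord}. The normalising constant printed in Theorem 3 of \cite{AM} has other exponents. We do not use that theorem.
\end{note}

\section{The adaptive estimators for at most three covariates}\label{sec:adaptive}

The estimator behind Theorem \ref{thm:minimax} uses contrasts $w_l$ that depend on $a$. We first replace them by finitely many sets of contrasts that depend only on $\Gamma$.

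A {\em list} is a sequence $\pi=(j_1,\ldots,j_m)$ of distinct indices with $j_m=k$. Given a list, let $\Pi_i$ be the projection on the span of $e_{j_1},\ldots,e_{j_i}$ that is orthogonal for the norm $\|\cdot\|$, with $\Pi_0=0$. Define
\[
w_i=(\Pi_i-\Pi_{i-1})e_k,\qquad \ell_i=\max(\|w_i\|^2,\|w_m\|^2),\qquad
\omega_j^\pi=\sum_{i=1}^m\ell_i|w_{ij}| .
\]
Then $\sum_iw_i=e_k$. Moreover $w_{ik}=0$ for $i<m$, and $w_{mk}=1$. Put
\[
\gamma_\pi(a)=\sum_j\omega_j^\pi a_j=\sum_i\ell_i|w_i|_a,\qquad\gamma(a)=\min_\pi\gamma_\pi(a).
\]

\begin{lem}\label{lem:lists}
For every $a$ we have $a_k/\Gamma_{kk}\le\gamma(a)\lesssim R^*(a)^{3/2}$.
\end{lem}

\prf
By the Cauchy--Schwarz inequality, $1=w_{mk}^2\le\Gamma_{kk}\|w_m\|^2=\Gamma_{kk}\omega_k^\pi$ for every list. This proves the first inequality.

For the second we use Gram--Schmidt orthogonalisation with pivoting. Choose $j_i$ to maximise $\|e_j-\Pi_{i-1}e_j\|/a_j$ over $j$, and stop when $k$ has been chosen. Put
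\[
q_i=(e_{j_i}-\Pi_{i-1}e_{j_i})/a_{j_i},\qquad v_i=\Sigma q_i/\|q_i\|^2 .
\]
For every $j$ we then have $(\Pi_i-\Pi_{i-1})e_j=v_{ij}q_i$, and so, by the choice of $j_i$,
\[
|v_{ij}|\le\|e_j-\Pi_{i-1}e_j\|/\|q_i\|\le a_j .
\]
From $a_{j_i}q_i=e_{j_i}-\sum_{l<i}v_{lj_i}q_l$ we get $|q_i|_a\le1+\sum_{l<i}|q_l|_a$, and hence $|q_i|_a\le2^p$. Since $w_i=v_{ik}q_i$, it follows that
\[
|w_i|_a\le2^p|v_{ik}|\le2^pa_k .
\]
We also have $v_i^T\Gamma v_i=\|q_i\|^{-2}$, so Lemma \ref{lem:bounds}(b) gives
\[
R^*(a)^{3/2}\gtrsim|v_{ik}|^3\|q_i\|^2=|v_{ik}|\,\|w_i\|^2 .
\]
Finally $v_{mk}=a_k$. Thus both $\|w_i\|^2|w_i|_a$ and $\|w_m\|^2|w_i|_a$ are $\lesssim R^*(a)^{3/2}$, for every $i$.
\eop

Let $\G_n$ be the set of integer powers of two in $[n^{-2/5},n^{-1/4}]$. For a list $\pi$, a vector of signs $\varepsilon\in\{-1,1\}^m$ and a noise level $\sigma\in\G_n$, define
\[
\hat\theta_\sigma^{\pi,\varepsilon}=\sum_{i=1}^mw_i^TD(b_i),\qquad b_i=\frac{\varepsilon_i\ell_i}{n\sigma^2}.
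\]
The sign $\varepsilon_i$ decides on which side of $t_0$ the $i$'th contrast is averaged. For large $n$ we have $|b_i|\ge n^{-2/3}$ and $t_0+b_i\in[0,\tau]$. By \eqref{eq:quotient},
\begin{equation}\label{eq:decomp}
\hat\theta_\sigma^{\pi,\varepsilon}-\theta=\sum_jd_j+\sum_i\xi(w_i,b_i),
\end{equation}
where the bias caused by $\beta_j$ is
\begin{equation}\label{eq:bias}
d_j=\sum_iw_{ij}\Delta_j(b_i),\qquad |d_j|\le\frac{\omega_j^\pi a_j}{n\sigma^2}.
\end{equation}
Let $\Xi_\sigma$ be the maximum of $|\sum_i\xi(w_i,b_i)|$ over all $\pi$ and $\varepsilon$. Their number depends only on $p$, and $\|w_i\|(n|b_i|)^{-1/2}\le\sigma$. So Lemma \ref{lem:noise}(c) gives
\begin{equation}\label{eq:Xi}
P(\Xi_\sigma>y\sigma)\lesssim\exp\{-c\min(y^2,yn^{1/7})\},\qquad E\,\Xi_\sigma^8\lesssim\sigma^8 .
\end{equation}

The next lemma is where the monotonicity of the other parameter functions is used.

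\begin{lem}\label{lem:sign}
For every list $\pi$ and every $j\ne k$ there is a vector of signs $\varepsilon$, depending only on $\pi$, $j$ and $\Gamma$, such that $d_j\le0$ and $d_k\le0$ for all $\sigma$ and all $\beta$ with nonincreasing coordinates. With the signs $-\varepsilon$ we have $d_j\ge0$ and $d_k\ge0$.
\end{lem}

\prf
Take $\varepsilon_m=1$. For $i<m$ take $\varepsilon_i=1$ if $w_{ij}\ge0$, and $\varepsilon_i=-1$ otherwise. Then $d_k=\Delta_k(b_m)\le0$.

Let $i<m$. If $w_{ij}<0$, then $b_i<0$ and $w_{ij}\Delta_j(b_i)\le0$. If $w_{ij}\ge0$, then $b_i\ge b_m$ because $\ell_i\ge\ell_m$, and so $w_{ij}\Delta_j(b_i)\le w_{ij}\Delta_j(b_m)$. Therefore
\[
d_j\le\Big(w_{mj}+\sum_{i<m}(w_{ij})_+\Big)\Delta_j(b_m).
\]
The bracket is at least $\sum_iw_{ij}=0$, and $\Delta_j(b_m)\le0$. Thus $d_j\le0$. For the signs $-\varepsilon$, apply the same argument to the nonincreasing functions $b\mapsto-\Delta_j(-b)$ and $b\mapsto-\Delta_k(-b)$.
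\eop

We can now avoid choosing the list. For each pair of lists we build an estimator whose upward bias is controlled by the first list and whose downward bias is controlled by the second. Estimators with this kind of bias control are used by Cai and Low \cite{CL04}, and combining them through minima and maxima is an idea found in Juditsky and Nemirovski \cite{JN}. The point here is that for $p\le3$ they exist at no extra cost in bias.

\begin{lem}\label{lem:pair}
Let $p\le3$. For every $\sigma\in\G_n$ there is an estimator $\hat\theta_\sigma$ such that, for all $a$ and all $\beta\in\F(a)$,
\[
|\hat\theta_\sigma-\theta|\le\frac{\gamma(a)}{n\sigma^2}+\Xi_\sigma .
\]
\end{lem}

\prf
For two lists $\pi,\pi'$ the sets
\[
J=\{j\ne k:\omega_j^\pi>\omega_j^{\pi'}\},\qquad J'=\{j\ne k:\omega_j^\pi<\omega_j^{\pi'}\}
\]
are disjoint subsets of a set with at most three elements. So one of them has at most one element.

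If $|J|\le1$, let $\hat\theta_\sigma(\pi,\pi')=\hat\theta_\sigma^{\pi,\varepsilon}$, with signs from Lemma \ref{lem:sign} that make $d_j\ge0$ for $j\in J\cup\{k\}$. Otherwise let $\hat\theta_\sigma(\pi,\pi')=\hat\theta_\sigma^{\pi',\varepsilon}$, with signs that make $d_j\le0$ for $j\in J'\cup\{k\}$. In both cases \eqref{eq:bias} gives $-\omega_j^{\pi'}a_j\le n\sigma^2d_j\le\omega_j^\pi a_j$ for every $j$. By \eqref{eq:decomp},
\[
-\frac{\gamma_{\pi'}(a)}{n\sigma^2}-\Xi_\sigma\ \le\ \hat\theta_\sigma(\pi,\pi')-\theta\ \le\ \frac{\gamma_\pi(a)}{n\sigma^2}+\Xi_\sigma .
\]
Define $\hat\theta_\sigma=\min_\pi\max_{\pi'}\hat\theta_\sigma(\pi,\pi')$. If $\pi_0$ minimises $\gamma_\pi(a)$, the claim follows from
\[
\min_\pi\hat\theta_\sigma(\pi,\pi_0)\le\hat\theta_\sigma\le\max_{\pi'}\hat\theta_\sigma(\pi_0,\pi').
\]
\eop

It remains to choose $\sigma$. As for a single monotone function, cf.\ \cite{KL,CLX}, this can be done by comparing an estimator that is biased upwards with one that is biased downwards.

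\begin{lem}\label{lem:select}
Let $r$ be a fixed positive multiple of $n^{-1/3}$, and suppose that the statistics $U_\sigma,L_\sigma$ satisfy, for all $\sigma\in\G_n$,
\begin{equation}\label{eq:UL}
U_\sigma-\theta\quad\text{and}\quad\theta-L_\sigma\quad\text{lie in}\quad[-\Xi_\sigma,\ r^3/\sigma^2+\Xi_\sigma].
\end{equation}
Let $\hat\sigma$ minimise $\max(\sigma,U_\sigma-L_\sigma)$ over $\G_n$, and let $V$ be the minimal value. For fixed $y\ge0$ put
\[
\Omega_y=\max_{\sigma\in\G_n,\ \sigma\le V}\Xi_\sigma1\{\Xi_\sigma>y\sigma\}.
\]
Then $\hat\sigma\le V$, $|U_{\hat\sigma}-\theta|\le V+\Xi_{\hat\sigma}$, and for large $n$
\[
EV^2\lesssim r^2,\qquad P(V>n^{-1/4})=o(n^{-3}),\qquad E\,\Omega_y^2\lesssim e^{-cy^2}r^2 .
\]
\end{lem}

\prf
By definition $\hat\sigma\le V$, and
\[
\theta-\Xi_{\hat\sigma}\le U_{\hat\sigma}\le L_{\hat\sigma}+V\le\theta+\Xi_{\hat\sigma}+V .
\]
For large $n$ there is a $\sigma_1\in\G_n\cap[r,2r]$, and \eqref{eq:UL} gives $V\le2r+2\Xi_{\sigma_1}$. By \eqref{eq:Xi} this yields $EV^8\lesssim r^8$ and $P(V>n^{-1/4})=o(n^{-3})$. Once $n^{1/7}\ge y$, H\"older's and Markov's inequalities give
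\begin{align*}
E\,\Omega_y^2&\le\sum_{\sigma\in\G_n}(E\,\Xi_\sigma^8)^{1/4}\,P(\Xi_\sigma>y\sigma)^{1/4}\,P(V\ge\sigma)^{1/2}\\
&\lesssim e^{-cy^2}\sum_{\sigma\in\G_n}\sigma^2\min\{1,(r/\sigma)^4\}\ \lesssim\ e^{-cy^2}r^2 .
\end{align*}
\eop

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold.
\begin{itemize}
\item[(a)] If $p=1$, there is an estimator, depending only on the data and on $\Gamma$, with $\Lambda(\hat\theta)\lesssim1$.
\item[(b)] If $p=2$ or $p=3$, there is an estimator, depending only on the data, on $\Gamma$ and on $\tau,h_-,h_+,c_0$, with $\Lambda(\hat\theta)\lesssim(1+\log\kappa)^{2/3}$.
\end{itemize}
\end{theorem}

\prf
Let $\beta\in\F(a)$ and put $\rho=(\gamma(a)/n)^{1/3}$. By Lemma \ref{lem:lists} we have $n^{2/3}\rho^2\lesssim R^*(a)$, so it is enough to compare the mean squared error with $\rho^2$.

$(i)$ {\em One covariate.} There is only one index $j\ne k$. For each list, Lemma \ref{lem:sign} therefore gives an estimator $U_\sigma^\pi$ for which all the $d_j$ are nonnegative, and an estimator $L_\sigma^\pi$ for which they are all nonpositive. By \eqref{eq:decomp} and \eqref{eq:bias}, $U_\sigma=\min_\pi U_\sigma^\pi$ and $L_\sigma=\max_\pi L_\sigma^\pi$ satisfy \eqref{eq:UL} with $r=\rho$. Take $\hat\theta=U_{\hat\sigma}$. By Lemma \ref{lem:select} we have $|\hat\theta-\theta|\le V+\Omega_0$, and $E(\hat\theta-\theta)^2\lesssim\rho^2$. This proves (a).

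$(ii)$ {\em A pilot estimator for two or three covariates.} The list $\pi=(k)$ gives the statistics
\[
U_\sigma=D_k\big(-\Sigma_{kk}/(n\sigma^2)\big),\qquad L_\sigma=D_k\big(\Sigma_{kk}/(n\sigma^2)\big).
\]
They satisfy \eqref{eq:UL} with $r=(\Sigma_{kk}a_k/n)^{1/3}$, and $r\le\kappa^{1/3}\rho$ by Lemma \ref{lem:lists}. Let $\hat\sigma$, $V$ and $\Omega_y$ be as in Lemma \ref{lem:select}. With the constant $c$ of that lemma, put $y^2=1+c^{-1}\log\kappa$. Then
\begin{equation}\label{eq:Omega}
E\,\Omega_y^2\lesssim\kappa^{-1}r^2\le\rho^2 .
\end{equation}

$(iii)$ {\em The final estimator.} We apply Lepski's method \cite{Lepski}, in the form of intersecting intervals \cite{GN}, to the noise levels below $V$. If $V>n^{-1/4}$ we put $\hat\theta=0$; by Lemma \ref{lem:select} this event has no effect on $R$. Otherwise, for every power of two $\sigma\ge n^{-2/5}$, let $I_\sigma$ be the closed interval with radius $2y\sigma$ and with centre
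\[
\hat\theta_\sigma\ \text{ if }\sigma\le V,\qquad U_{\hat\sigma}\ \text{ if }\sigma>V .
\]
Let $\check\sigma$ be the smallest of these levels for which $\bigcap_{\sigma\ge\check\sigma}I_\sigma$ is not empty. It exists, since the intervals with $\sigma>V$ are concentric. Let $\hat\theta$ be the midpoint of this intersection.

$(iv)$ {\em The error bound.} We claim that $\theta\in I_\sigma$ whenever
\[
\sigma\ge\sigma_*:=\max(\rho y^{-1/3},\ \Omega_y/y).
\]
If $\sigma\le V$, then $\rho^3/\sigma^2\le y\sigma$ and $\Xi_\sigma\le\max(y\sigma,\Omega_y)=y\sigma$, so the claim follows from Lemma \ref{lem:pair}. If $\sigma>V$, it follows from
\[
|U_{\hat\sigma}-\theta|\le V+\max(y\hat\sigma,\Omega_y)\le2y\sigma .
\]

Let $\bar\sigma$ be the power of two in $[\sigma_*,2\sigma_*)$, which exceeds $n^{-2/5}$ for large $n$. By the claim $\check\sigma\le\bar\sigma$, so both $\theta$ and $\hat\theta$ lie in $I_{\bar\sigma}$. Therefore
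\[
|\hat\theta-\theta|\le4y\bar\sigma\le8\max(\rho y^{2/3},\Omega_y).
\]
By \eqref{eq:Omega} we get $E(\hat\theta-\theta)^2\lesssim y^{4/3}\rho^2$, which proves (b).
\eop

\section{Asymptotic lower bounds for adaptive estimators}\label{sec:lower}

In this section we show that the logarithm in Theorem \ref{thm:upper}(b) and the restriction to three covariates are both necessary.

We first note that every positive definite $\Gamma$ comes from a design. Put $\zeta=\Gamma_{00}^{1/2}$ and $\mu=(\Gamma_{0j}/\zeta)_{j\ge1}$, and let $S=(\Gamma_{jl})_{j,l\ge1}-\mu\mu^T$, which is positive definite. Let the $p$ covariates run periodically through the $2p$ vectors $\mu\pm\sqrt p\,s_l$, where $s_1,\ldots,s_p$ are the columns of $S^{1/2}$. Then $\Gamma_n\to\Gamma$. Any censoring that satisfies Assumption \ref{ass:2} may be used.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge3$.
\begin{itemize}
\item[(a)] If $p\ge2$, there is a design with variance inflation factor $\kappa$ in which every estimator has $\Lambda(\hat\theta)\gtrsim(\log\kappa)^{2/3}$.
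\item[(b)] If $p\ge4$, there are a design with variance inflation factor $\kappa$ and two vectors $a,\bar a$ such that
\[
\max\{R^*(a),R^*(\bar a)\}\lesssim\kappa^{-2/3},\qquad R(\tilde\theta,a)\asymp R(\tilde\theta,\bar a)\asymp1,
\]
while every estimator has $\max\{R(\hat\theta,a),R(\hat\theta,\bar a)\}\gtrsim1$. In particular $\Lambda(\hat\theta)\gtrsim\kappa^{2/3}$.
\end{itemize}
\end{theorem}

\prf
The idea is to let two other parameter functions drop by the same amount, one just after the other. Both changes respect monotonicity, and their difference is a tent. The design is chosen so that this tent masks a tent in $\beta_k$, and so that the common drop is hard to detect. We write $(1),\ldots,(p)$ for the indices other than $k$, in any order.

$(i)$ {\em The design for (a).} Let $K=\kappa-1$, and define $\Gamma$ by
\begin{equation}\label{eq:design}
x^T\Gamma x=x_k^2+K\,(x_k-x_{(1)}+x_{(2)})^2+K^{-1}x_{(2)}^2+\sum_{l\ge3}x_{(l)}^2 .
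\end{equation}
This has the form $\sum_l(\phi_l^Tx)^2$, with $p+1$ linearly independent vectors $\phi_l$. Hence $\Gamma$ is positive definite, and the $\phi_l$ are orthonormal for the norm $\|\cdot\|$. In particular $\Sigma_{kk}=1$ and $\Gamma_{kk}=\kappa$. Moreover the vectors
\[
w_1=e_k-e_{(1)}+e_{(2)},\qquad w_2=e_{(1)}-e_{(2)}
\]
sum to $e_k$, with $\|w_1\|^2=1/K$ and $\|w_2\|^2=1+1/K$.

Let $a_{(1)}=a_{(2)}=1/K$, and let the other coordinates of $a$ equal one. Then $\|w_i\|^2|w_i|_a\le4/K$ for $i=1,2$, and Lemma \ref{lem:bounds}(a) gives
\begin{equation}\label{eq:small}
R^*(a)\lesssim K^{-2/3}.
\end{equation}
For $\bar a=(1,\ldots,1)$ the same lemma, with the single vector $e_k$, gives $R^*(\bar a)\lesssim1$.

$(ii)$ {\em The perturbation.} For $H>0$ let $g$ vanish outside $[-H,(K+1)H]$, and let it interpolate linearly between the values
\[
\begin{array}{c|cccc}
s&-H&0&H&(K+1)H\\ \hline
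g_k&0&H&0&0\\
g_{(1)}&0&0&-H&0\\
g_{(2)}&0&-H&-H&0
\end{array}
\]
with all other coordinates equal to zero. The slopes of $g_k$ lie in $[-1,1]$, and those of $g_{(1)}$ and $g_{(2)}$ lie in $[-1,1/K]$. Thus $-\bar a_j\le g_j'\le a_j$ for all $j$. Since $g_k-g_{(1)}+g_{(2)}=0$, the large term in \eqref{eq:design} vanishes, and
\[
I(g)=\int g_k^2+\frac1K\int g_{(2)}^2\le\frac23H^3+\frac{K+2}{K}H^3\le4H^3 .
\]

$(iii)$ {\em Proof of (a).} Take $H^3=(h_-/24)\log K$, so that $e^{-4I(g)/h_-}\ge K^{-2/3}$. By Lemma \ref{lem:twopoint},
\[
R(\hat\theta,\bar a)\ge H^2/8\qquad\text{or}\qquad R(\hat\theta,a)\ge H^2K^{-2/3}/16 .
\]
In both cases step $(i)$ gives $\Lambda(\hat\theta)\gtrsim H^2\asymp(\log\kappa)^{2/3}$.

$(iv)$ {\em Proof of (b).} We add a mirror image of the construction. Let now $K=(\kappa-1)/2\ge1$, and replace the terms $x_{(3)}^2+x_{(4)}^2$ in \eqref{eq:design} by
\[
K\,(x_k+x_{(3)}-x_{(4)})^2+K^{-1}x_{(4)}^2 .
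\]
The $p+1$ linear forms are still independent, so $\Sigma_{kk}=1$, and $\Gamma_{kk}=1+2K=\kappa$. Define $a$ as before. The proof of \eqref{eq:small} is unchanged.

Let $\bar a_{(3)}=\bar a_{(4)}=1/K$, and let the other coordinates of $\bar a$ equal one. The decomposition
\[
e_k=(e_k+e_{(3)}-e_{(4)})+(e_{(4)}-e_{(3)})
\]
gives $R^*(\bar a)\lesssim K^{-2/3}$ in the same way. The statement about $\tilde\theta$ follows from Theorem \ref{thm:coord}.

Take $g_k,g_{(1)},g_{(2)}$ as in step $(ii)$ with $H=1$, and put $g_{(3)}=-g_{(1)}$ and $g_{(4)}=-g_{(2)}$. The last two functions have slopes in $[-1/K,1]$, so again $-\bar a_j\le g_j'\le a_j$ for all $j$. Both terms with the factor $K$ vanish, and $I(g)\le8$. Lemma \ref{lem:twopoint} gives $\max\{R(\hat\theta,a),R(\hat\theta,\bar a)\}\gtrsim1$.
\eop

\begin{note}
These designs are not isolated. If $\Gamma$ is replaced by any $\Gamma'$ with $\Gamma/2\preceq\Gamma'\preceq2\Gamma$, then $\kappa$, $\|w\|^2$ and $I(g)$ change by bounded factors. The same proof applies, with $H^3$ halved in step $(iii)$.
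\end{note}

\begin{cor}
For every $p\ge1$, every $k$ and every $\kappa\ge3$, relation \eqref{eq:main} holds, where the supremum is over the designs that satisfy Assumptions \ref{ass:1} and \ref{ass:2} and have $\Gamma_{kk}\Sigma_{kk}=\kappa$.
\end{cor}

\prf
The upper bounds follow from Theorem \ref{thm:upper} for $p\le3$, and from Theorem \ref{thm:coord} for $p\ge4$. The lower bounds follow from $\Lambda\ge1$ for $p=1$, and from Theorem \ref{thm:lower} for $p\ge2$.
\eop

\section{Discussion}\label{sec:discussion}

We have compared the estimator of \cite{AM} with the minimax risk, keeping track of the design and of the slopes of all the parameter functions. The estimator has the optimal rate, and its risk is of the optimal order as long as $\kappa$ stays bounded. In general its mean squared error can be too large by a factor of order $\kappa^{2/3}$. This happens when the other parameter functions vary slowly, since they can then be averaged over long windows.

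Whether the factor can be removed without knowing the slopes depends on the number of covariates. Monotonicity controls the sign of the bias from one other function, which settles the case $p=1$. It cannot do so for two, because the difference of two monotone functions may be a narrow tent, and this costs a logarithm. With four other functions there are two such pairs. Knowing that a specified pair varies slowly then reduces the risk by the factor $\kappa^{2/3}$. Knowing only that one of the two pairs does gives no reduction in order.

The results concern orders of magnitude, for fixed $p$ and with $n\to\infty$ for each fixed design. We have not determined the numerical constants. The upper bounds hold for every design, whereas the lower bounds for adaptation hold for suitable designs, so a particular design with many covariates may still allow a large improvement. Finally, the estimators in Section \ref{sec:adaptive} are constructed at one point and, unlike that of \cite{AM}, need not be monotone as functions of $t_0$.

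\end{document}
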